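\documentclass[journal,9pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{R}{Remark}
\newtheorem{T}{Theorem}
\newtheorem{Co}{Corollary}
\newtheorem{Lm}{Lemma}
\newtheorem{Asmp}{Assumption}

\begin{document}
\title{Distributed Subgradient-based Optimization with Sign-Changing Step Sizes: Convergence and Traps on Polyhedral Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed subgradient algorithm approaches the optimal set when its step sizes are positive, vanishing and non-summable. We determine how far positivity can be relaxed. The signs of the steps are arbitrary, and their magnitudes are comparable to a vanishing, non-summable sequence whose consecutive ratios tend to one. For such steps we give a necessary and sufficient condition for convergence on all polyhedral problems with a nonempty bounded optimal set, over all networks satisfying the usual assumptions. When the steps are uniformly positive on average over windows of a fixed length, the condition is that there be arbitrarily long runs of positive steps. Thus 49\% of the steps can be negative without harm, while one tiny negative step in every million can make the estimates converge to a non-optimal point. Such failure occurs for two agents without constraints, and for a single agent on a polytope regardless of how subgradients are selected. For general convex problems the condition remains necessary, and an example shows that it is no longer sufficient.
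\end{abstract}

\section{Introduction}
\label{sec:intr}
Networks of agents that jointly minimize a sum of private costs appear in estimation, resource allocation and learning. For nonsmooth convex costs the basic tool is the distributed subgradient algorithm \cite{NO,NOP}. Each agent averages the estimates of its neighbors, takes a subgradient step, and projects onto its own constraint set.

The hypotheses of this algorithm have been examined one at a time. The classical step sizes are positive, non-summable and square summable. Wang and Ren \cite{WR} (see also \cite{WLRS}) show that the estimates still approach the optimal set if the steps are only positive, vanishing and non-summable. They note that this matches the centralized theory \cite{Shor}, and suggest that it may be among the widest possible ranges. Some other limits are known. Ref.~\cite{LCLH} shows that convergence can fail when the weight matrices have no common left eigenvector, and \cite{Olsh} studies which step sizes make the asymptotic rate independent of the network. For a single agent, non-convergence is known for line searches on nonsmooth convex functions \cite{Wolfe,AO} and for vanishing steps on nonconvex functions \cite{RZ}.

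All these works use positive steps. Yet among the three requirements in \cite{WR}, positivity is the only one that is not obviously needed: the function $|x|$ forces the steps to vanish, and a linear function on a long interval forces them to be non-summable. Periodically negative steps have recently proved useful for smooth min-max problems \cite{SA}. Moreover, the graphs need only be connected jointly over bounded windows, so one might expect that the steps need only be positive jointly over bounded windows. We know of no earlier result that decides which sign-changing steps the subgradient method tolerates, even for one agent.

In this paper we answer the question for polyhedral problems. We assume throughout that the magnitudes of the steps change slowly, up to a bounded factor (Assumption~\ref{step}). Regard the partial sums of the steps as a clock, which retreats at negative steps. Theorem~\ref{Thm:main} shows that the algorithm converges on all polyhedral problems and all admissible networks if and only if the clock tends to infinity, its retreats vanish, and there are arbitrarily late clock readings from which every retreat is arbitrarily small compared with its distance.

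For jointly positive steps this means that there are arbitrarily long runs of positive steps. The expectation above is therefore false, and the proportion of negative steps does not decide convergence. When the steps are jointly positive and the runs are bounded, we obtain convergence to a non-optimal point in an unconstrained two-agent problem (Theorem~\ref{Thm:unc}) and in a constrained single-agent problem (Theorem~\ref{Thm:one}). Theorem~\ref{Thm:gen} shows that the sufficiency part does not extend to all convex problems.

The sufficiency proof borrows two ideas. One is to combine a chain rule with the finiteness of the set of critical values \cite{DDKL,BP}, after enlarging the subdifferential by normal spaces as in \cite{LT}. The other is an oscillation inequality proved by induction on faces, as for reflected processes in polyhedra \cite{DW}. These ideas show that the objective value settles at one of finitely many levels. The main work is to decide when a non-optimal level can hold the estimates forever.

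\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $d(x,X)$ for the distance from $x$ to $X$, and $P_X$ for the projection onto a closed convex set $X$. Time indices range over $\mathbb N=\{0,1,\dots\}$. The constants in $O(\cdot)$ do not depend on time indices. Symbols introduced in a proof are local to it.

\section{Preliminaries}
\label{sec:prel}
This section collects the facts that we use about graphs and convex sets.

\subsection{Graph Theory}
A row stochastic matrix $A=(a_{ij})$ defines a directed graph on $V=\{1,\dots,n\}$, with an edge from $j$ to $i$ when $a_{ij}>0$. The graph is strongly connected if directed paths lead from every vertex to every other. A union of graphs on $V$ is formed by uniting their edge sets.

\subsection{Convex Optimization}
A function is polyhedral if it is the maximum of finitely many affine functions, called its pieces. Its subdifferential at a point is the convex hull of the slopes of the pieces active there. For a polyhedron $X$, the vector $x-P_X(x)$ is a linear combination of the normals of the constraints active at $P_X(x)$. We also use the following standard results.

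\begin{Lm}\cite{NOP,Hoff,Rock}\label{lm:std}
a) For a nonempty closed convex set $X$, the map $P_X$ is nonexpansive, and $\|P_X(x)-z\|^2\le\|x-z\|^2-\|P_X(x)-x\|^2$ for $z\in X$.

b) If polyhedra $X_1,\dots,X_n$ have a nonempty intersection $X$, there is a constant $C$ with $d(x,X)\le C\max_i d(x,X_i)$ for all $x$.

c) If a convex function $f:\mathbb R^m\to\mathbb R$ has a nonempty bounded set of minimizers on a closed convex set $X$, then all its sublevel sets in $X$ are bounded.
\end{Lm}

\section{Problem Statement}
\label{sec:prob}
The agents seek to solve
\begin{equation}\label{m:opt}
\text{minimize } f(x)=\sum_{i=1}^n q_if_i(x)\quad\text{subject to } x\in X=\bigcap_{i=1}^nX_i
\end{equation}
by the distributed subgradient algorithm
\begin{equation}\label{m:alg}
\begin{split}
v_i(k)&=\sum_{j=1}^na_{ij}(k)x_j(k),\qquad g_i(k)\in\partial f_i(v_i(k)),\\
x_i(k+1)&=P_{X_i}\big(v_i(k)-\alpha(k)g_i(k)\big).
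\end{split}
\end{equation}
A \emph{trajectory} is any sequence generated by (\ref{m:alg}), with any initial estimates and any choice of subgradients. The network is as in \cite{WR}.

\begin{Asmp}\label{net}
The matrices $A(k)$ are row stochastic. Their diagonal entries and all their nonzero entries are at least some $\eta>0$. A positive stochastic vector $q$ satisfies $q^TA(k)=q^T$ for all $k$. For some $B$, the union of any $B$ consecutive graphs is strongly connected.
\end{Asmp}

\begin{Asmp}\label{prob}
Each $f_i:\mathbb R^m\to\mathbb R$ is convex and $G$-Lipschitz, and each $X_i$ is closed and convex. The optimal set $X^\star$ is nonempty and bounded.
\end{Asmp}

Every network and problem in our theorems satisfies these two assumptions. The optimal value is $f^\star$. A problem is \emph{polyhedral} if every $f_i$ is polyhedral and every $X_i$ is a polyhedron, possibly $\mathbb R^m$. A trajectory \emph{converges optimally} if $d(x_i(k),X^\star)\to0$ for all $i$. We do not ask that it converge to a single minimizer.

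\begin{Asmp}\label{step}
There are $\delta\in(0,1]$ and a positive sequence $\gamma(k)$ such that $\delta\gamma(k)\le|\alpha(k)|\le\gamma(k)$ for all $k$, and
\[
\gamma(k)\to0,\qquad\sum_k\gamma(k)=\infty,\qquad\frac{\gamma(k+1)}{\gamma(k)}\to1 .
\]
\end{Asmp}
This covers $\pm(k+1)^{-a}$, $0<a\le1$, with every choice of signs. We often use the consequence that $\gamma$ changes by a bounded factor over any fixed number of steps, and eventually by a factor of at most $2$.

Define the \emph{clock} $\tau(k)=\sum_{s<k}\alpha(s)$. A pair $k\le l$ is a \emph{retreat} of depth $\tau(k)-\tau(l)$ if this number is positive. A level $t\in\mathbb R$ is \emph{$\epsilon$-clear} if
\[
\tau(k)-\tau(l)\le\epsilon\,|\tau(k)-t|\qquad\text{for all }k\le l .
\]
The following conditions will replace positivity.
\begin{itemize}
\item[(C1)] $\tau(k)\to\infty$ and $\sup_{l\ge k}(\tau(k)-\tau(l))\to0$ as $k\to\infty$.
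\item[(C2)] For every $\epsilon>0$ there are arbitrarily large $\epsilon$-clear levels.
\end{itemize}

The steps are \emph{jointly positive} if there are $N$ and $\theta>0$ such that
\begin{equation}\label{m:joint}
\tau(k+N)-\tau(k)\ge\theta\gamma(k)
\end{equation}
for all large $k$. Then $\tau(k)\to\infty$, so after replacing $N$ by a multiple we may assume (\ref{m:joint}) for all $k$. Split the steps from $k$ to $l$ into blocks of length $N$ and a shorter remainder, placed at either end. This gives a constant $C_\tau$ with
\begin{equation}\label{m:depth}
\tau(k)-\tau(l)\le C_\tau\min\{\gamma(k),\gamma(l)\}\qquad(k\le l).
\end{equation}
Hence jointly positive steps satisfy (C1).

\section{Main Results}
\label{sec:main}
In this section we prove the following characterization and give three further counterexamples.

\begin{T}\label{Thm:main}
Under Assumption~\ref{step}, every trajectory of every polyhedral problem over every network converges optimally if and only if (C1) and (C2) hold. If either condition fails, there is a counterexample with at most two agents, a common bounded box constraint in dimension at most four, and at most two pieces in each $f_i$.
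\end{T}

Sufficiency is proved in Section~\ref{sec:suf} and necessity in Section~\ref{sec:con}. We first show that consensus does not depend on the signs.

\begin{Lm}\label{lm:drift}
Let $\gamma$ be as in Assumption~\ref{step}, let $c,C>0$, and let $T\ge1$ and $K$ be integers. Suppose that $a(k)\ge0$ and $a(k+1)\le a(k)+C\gamma(k)$ for all $k$, and that
\[
a(k+T)\le a(k)-c\gamma(k)\quad\text{if }k\ge K\text{ and }a(k)\ge C\gamma(k).
\]
Then $a(k)\le C'\gamma(k)$ for all $k$, where $C'$ depends only on $c,C,T,K$, the sequence $\gamma$ and a bound on $a(0)$.
\end{Lm}
\textit{Proof:} Put $b=2C(1+2T)$. For all $k$ beyond some $K'\ge K$, we have $b|\gamma(k+T)-\gamma(k)|\le c\gamma(k)/2$, and $a(k)<C\gamma(k)$ implies $a(k+T)\le b\gamma(k+T)$. Along $k=K'+pT$, each stage therefore either makes $a-b\gamma$ nonpositive or lowers it by at least $c\gamma(k)/2$. Since $\sum_p\gamma(K'+pT)=\infty$, it is nonpositive after a number of stages bounded in terms of the data. The one-step bound covers the other indices. $\square$

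\begin{Lm}\label{lm:cons}
Under Assumption~\ref{step}, consider a trajectory of a polyhedral problem and let $y(k)=\sum_iq_ix_i(k)$. Then $\|x_i(k)-y(k)\|$ and $d(y(k),X)$ are $O(\gamma(k))$.
\end{Lm}
\textit{Proof:} Use the norm $\|x\|_q^2=\sum_iq_i\|x_i\|^2$, and let $a(k)$ be the distance from $x(k)$ to $S=\{(z,\dots,z):z\in X\}$. A step of (\ref{m:alg}) with step size zero is nonexpansive and fixes $S$. Hence $a(k+1)\le a(k)+G\gamma(k)$.

Starting from $u(k)=x(k)$, perform $B$ steps with step size zero, and put $\bar u_i(s)=\sum_ja_{ij}(s)u_j(s)$. By Lemma~\ref{lm:std}a), step $s$ lowers the squared distance to each point of $S$ by at least
\[
\sum_{i,j}q_ia_{ij}(s)\|u_j(s)-\bar u_i(s)\|^2+\sum_iq_i\|u_i(s+1)-\bar u_i(s)\|^2 .
\]
Let $e^2$ be the sum of these $B$ quantities. By Assumption~\ref{net}, each agent moves by $O(e)$ per step, and the two ends of each edge differ by $O(e)$. So all $u_i(s)$ lie within $O(e)$ of $y(k)$. As $u_i(k+1)\in X_i$, Lemma~\ref{lm:std}b) gives $a(k)=O(e)$. The $B$ steps thus multiply the distance to $S$ by at most a constant $\kappa<1$, and $a(k+B)\le\kappa a(k)+O(\gamma(k))$. Now apply Lemma~\ref{lm:drift}. $\square$

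\subsection{Convergent Case}
\label{sec:suf}
Fix a polyhedral problem and a trajectory, and suppose that Assumption~\ref{step} and (C1) hold. Put
\[
\rho(k)=\max\Big\{\gamma(k),\ \sup_{l\ge k}(\tau(k)-\tau(l))\Big\},
\]
so that $\rho(k)\to0$. Write $f_i=\max_{\ell\in\mathcal L_i}\ell$, where the pieces have distinct slopes. List the constraints of all the $X_i$ as $h\le0$, $h\in\mathcal H$, with $h$ affine and nonconstant. A \emph{wall} is a hyperplane $\{h=0\}$, or a hyperplane $\{\ell=\ell'\}$ with $\ell\ne\ell'$ in the same $\mathcal L_i$.

By Lemma~\ref{lm:cons}, there are balls $U(k)$ with center $y(k)$ and radius $O(\gamma(k))$ that contain $y(k+1)$ and all $v_i(k)$ and $x_i(k+1)$. Moreover,
\begin{equation}\label{m:y}
y(k+1)=y(k)-\alpha(k)\sum_iq_ig_i(k)-\nu(k),
\end{equation}
where $\nu(k)$ is a linear combination of the slopes of those $h$ that vanish somewhere in $U(k)$.

The first lemma bounds the motion by the range of the clock, however large its total variation may be.

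\begin{Lm}\label{lm:osc}
There is $C_1$ such that $\|y(l)-y(k)\|\le C_1R$ whenever $\gamma(s)\le R$ and $|\tau(s)-\tau(s')|\le R$ for all $s,s'\in[k,l]$.
\end{Lm}
\textit{Proof:} We use induction on the number of walls that meet the connected set $U=\bigcup_{k\le s<l}U(s)$. Let $W$ be the span of their normals. For $x\in U$, all elements of $\partial f_i(x)$ have the same projection onto $W^\perp$. This projection is locally constant in $x$, hence constant on $U$. Also $\nu(s)\in W$ for $k\le s<l$. By (\ref{m:y}), the projection of $y(l)-y(k)$ onto $W^\perp$ has norm at most $G|\tau(l)-\tau(k)|\le GR$. This settles the case in which no wall meets $U$.

For a wall that meets $U$, let $s$ and $s'$ be the first and last indices in $[k,l)$ whose balls meet it. The induction hypothesis applies to $[k,s]$ and to $[s'+1,l]$. So $y(k)$ and $y(l)$ are both within $O(R)$ of this wall, and the component of $y(l)-y(k)$ along its normal is $O(R)$. There are finitely many sets of walls, so the projection onto $W$ is $O(R)$ as well. $\square$

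A \emph{configuration} consists of nonempty sets $I_i\subseteq\mathcal L_i$, $i\in V$, and a set $I_0\subseteq\mathcal H$. Let $W$ be spanned by the slopes of the functions
\begin{equation}\label{m:conf}
\ell-\ell'\quad(\ell,\ell'\in I_i,\ i\in V),\qquad h\quad(h\in I_0).
\end{equation}
Choose $\ell_i\in I_i$ and put $w=P_{W^\perp}(\sum_iq_i\nabla\ell_i)$, which does not depend on the choice. If $w=0$, then $\sum_iq_i\ell_i$ is a constant plus a linear combination of the functions (\ref{m:conf}). Fix one such representation for each configuration with $w=0$. Let $\mathcal C$ be the finite set consisting of these constants and $f^\star$.

\begin{Lm}\label{lm:desc}
There is $\Lambda\ge1$ with the following property. Let $R>0$, and let $l$ be the first index after $k$ with $\tau(l)\ge\tau(k)+\Lambda R$. If $\rho\le R$ on $[k,l]$ and $d(f(y(k)),\mathcal C)\ge\Lambda^2R$, then $f(y(l))\le f(y(k))-R$.
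\end{Lm}
\textit{Proof:} Otherwise, choose a counterexample $(R,k,l)$ for each $\Lambda=1,2,\dots$. For $t\in[0,1]$, let $s(t)$ be the first index $s\ge k$ with $\tau(s)\ge\tau(k)+t\Lambda R$. For $t\le t'$ and $s(t)\le s\le s(t')$, Lemma~\ref{lm:osc} gives
\begin{equation}\label{m:equi}
\|y(s)-y(s(t))\|\le C_1\Lambda R\,(t'-t+2/\Lambda).
\end{equation}
Along a subsequence, $(y(s(t))-y(k))/(\Lambda R)$ therefore converges uniformly to a Lipschitz curve $Y(t)$ with $Y(0)=0$. We may also assume that
\[
\frac{\ell(y(k))-f_i(y(k))}{\Lambda R}\to c_{i\ell},\qquad\frac{h(y(k))}{\Lambda R}\to c_h
\]
for all $\ell\in\mathcal L_i$ and $h\in\mathcal H$. The limits lie in $[-\infty,0]$, and $c_h+\nabla h^TY(t)\le0$, by Lemma~\ref{lm:cons}. Put $F_i(t)=\max_{\ell\in\mathcal L_i}(c_{i\ell}+\nabla\ell^TY(t))$ and $F=\sum_iq_iF_i$. Then $F(0)=0$. Since $f(y(l))-f(y(k))>-R$, we have $F(1)\ge0$.

Fix $t\in(0,1)$ at which $Y$ and all $F_i$ are differentiable. Consider the configuration formed by the pieces attaining $F_i(t)$ and the constraints with $c_h+\nabla h^TY(t)=0$. For its members, the nonnegative functions $F_i-c_{i\ell}-\nabla\ell^TY$ and $-c_h-\nabla h^TY$ vanish at $t$, so their derivatives vanish there. Hence $Y'(t)\in W^\perp$ and $F'(t)=w^TY'(t)$.

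Take $t'>t$ close to $t$, and then $\Lambda$ large. By (\ref{m:equi}), only members of this configuration can be active in the balls $U(s)$ with $s(t)\le s<s(t')$. Summing (\ref{m:y}) and passing to the limit gives
\[
P_{W^\perp}(Y(t')-Y(t))=-(t'-t)w .
\]
Thus $F'(t)=-\|w\|^2$.

The members of the configuration have finite $c_{i\ell}$ and $c_h$. So at $y(k)$, the differences $f_i-\ell_i$ and the functions (\ref{m:conf}) are $O(\Lambda R)$. If $w=0$, this gives $d(f(y(k)),\mathcal C)=O(\Lambda R)$, contrary to the lower bound $\Lambda^2R$. Therefore $F'<0$ almost everywhere, which contradicts $F(1)\ge F(0)$. $\square$

With this $\Lambda$, put $b=\Lambda^2+GC_1(\Lambda+2)+1$, $\epsilon_0=1/(8b\Lambda)$ and
\[
r(t)=\sup_{s\in\mathbb N}\big(\rho(s)-\epsilon_0|\tau(s)-t|\big).
\]
The function $r$ is $\epsilon_0$-Lipschitz. Also $\rho(k)\le r(\tau(k))\to0$ by (C1).

\begin{Lm}\label{lm:level}
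There is $\bar f\in\mathcal C$ with $|f(y(k))-\bar f|=O(r(\tau(k)))$. In particular, the trajectory is bounded.
\end{Lm}
\textit{Proof:} Let $k_0=0$ and $R_p=2r(\tau(k_p))$, and let $k_{p+1}$ be the first index after $k_p$ with $\tau(k_{p+1})\ge\tau(k_p)+\Lambda R_p$. For $k_p\le s<k_{p+1}$ we have $-R_p/2\le\tau(s)-\tau(k_p)<\Lambda R_p$, and so $\rho(s)\le R_p$. Hence $\tau(k_{p+1})\le\tau(k_p)+(\Lambda+1)R_p$, which implies $\sum_pR_p=\infty$. Put $\varphi_p=f(y(k_p))$. For all $s\in[k_p,k_{p+1}]$, the Lipschitz bound on $r$ and Lemma~\ref{lm:osc} give
\begin{equation}\label{m:stage}
\begin{split}
|2r(\tau(s))-R_p|&\le R_p/(2b),\\
|f(y(s))-\varphi_p|&\le GC_1(\Lambda+2)R_p .
\end{split}
\end{equation}
In particular, $\rho\le R_p$ on $[k_p,k_{p+1}]$.

Consider the bands $(c-bR_p,c+bR_p]$, $c\in\mathcal C$, which are disjoint for large $p$. By (\ref{m:stage}), each endpoint moves by at most $R_p/2$ from $p$ to $p+1$. If $d(\varphi_p,\mathcal C)\ge\Lambda^2R_p$, then $\varphi_{p+1}\le\varphi_p-R_p$ by Lemma~\ref{lm:desc}. Otherwise, (\ref{m:stage}) shows that $\varphi_p$ and $\varphi_{p+1}$ lie in the bands around the same $c$. So for large $p$, no endpoint is crossed upward.

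It follows that $\varphi_p$ eventually stays in one band or stays outside all bands. The latter would give $\varphi_p\to-\infty$, whereas $f(y(k))\ge f^\star-O(\gamma(k))$. The estimate now follows from (\ref{m:stage}), and boundedness follows from Lemmas~\ref{lm:std}c) and \ref{lm:cons}. $\square$

So far only (C1) has been used. Condition (C2) supplies long positive runs on which the error in Lemma~\ref{lm:level} is of the order of one step.

\begin{Lm}\label{lm:clear}
If (C2) also holds, then for every $L\ge1$ there are arbitrarily large $k$ such that $\alpha(s)>0$ and $r(\tau(s))\le4\gamma(k)$ for all $s\in[k,k+L]$.
\end{Lm}
\textit{Proof:} Choose an integer $M$ with $\epsilon_1:=2/(M\delta)\le\min\{\epsilon_0,1/L\}$, and put $\epsilon=\delta/(8M)$. Choose $K$ so that $\gamma(s')/\gamma(s)\in[1/2,2]$ whenever $s\ge K$ and $|s'-s|\le M$. Let $t$ be a large $\epsilon$-clear level. Since $\epsilon<1$, the clock never returns below $t$ after reaching it. So there is a large $k$ with $\tau(s)<t$ for $s\le k$ and $\tau(s)\ge t$ for $s>k$.

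Suppose that $s\ge K$ and that $\alpha(s')<0$ for some $s'$ with $|s'-s|\le M$. Then
\[
\delta\gamma(s)/2\le|\alpha(s')|\le\epsilon\big(|\tau(s)-t|+2M\gamma(s)\big),
\]
and hence $|\tau(s)-t|\ge2M\gamma(s)$. As $|\tau(k)-t|\le\gamma(k)$, all steps within $M$ of $k$ are positive. Note that $M\ge L$.

Now let $s\ge K$ and $|s-k|>M$. Either the preceding bound applies, or the $M$ steps from $s$ toward $k$ are positive and stay on one side of $t$. In both cases $\gamma(s)\le\epsilon_1|\tau(s)-t|$. This also holds for $s<K$ when $t$ is large. Together with clearness, we obtain
\[
\rho(s)\le2\gamma(k)+\epsilon_1|\tau(s)-t|\qquad\text{for all }s .
\]
Every $t'\in[\tau(k),\tau(k+L)]$ satisfies $|t-t'|\le2L\gamma(k)$. Thus $\rho(s)\le4\gamma(k)+\epsilon_0|\tau(s)-t'|$ for all $s$, that is, $r(t')\le4\gamma(k)$. $\square$

\textit{Proof of sufficiency in Theorem~\ref{Thm:main}:} By Lemmas~\ref{lm:cons} and \ref{lm:level}, it is enough to show that $\Delta=\bar f-f^\star\ge0$ is zero. Given $L$, take $k$ from Lemma~\ref{lm:clear} and write $\gamma=\gamma(k)$. We take $k$ so large that $\gamma\sqrt L\le1$ and $\gamma(s)/\gamma\in[1/2,2]$ on $[k,k+L]$. On this interval $f(y(s))=\bar f+O(\gamma)$. Here and below the constants do not depend on $L$.

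Fix $x^\star\in X^\star$ and let
\[
z=(1-\gamma\sqrt L)P_X(y(k))+\gamma\sqrt L\,x^\star\in X .
\]
Then $f(z)\le\bar f-\gamma\sqrt L\,\Delta+O(\gamma)$. Put $\Psi(s)=\sum_iq_i\|x_i(s)-z\|^2$. The trajectory is bounded, so $\Psi(k)=O(L\gamma^2)$. Since the steps in the run are positive, the subgradient inequality gives
\begin{align*}
\Psi(s+1)-\Psi(s)&\le-2\alpha(s)\Big(\sum_iq_if_i(v_i(s))-f(z)\Big)+G^2\alpha(s)^2\\
&\le-\delta\gamma^2\sqrt L\,\Delta+O(\gamma^2).
\end{align*}
Summing over $L$ steps yields $\delta L^{3/2}\Delta=O(L)$. As $L$ is arbitrary, $\Delta=0$. $\square$

\subsection{Unconstrained Case}
Our two-agent examples rest on one observation: disagreement between the agents can shift the point at which the subgradient is evaluated by any amount of order $\gamma(k)$.

\begin{Lm}\label{lm:sim}
Let Assumption~\ref{step} hold. Let $F$ be convex and Lipschitz, $Z$ a closed convex set and $e$ a vector. Suppose that
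\[
u(k+1)=P_Z(u(k)-\alpha(k)g(k)),\quad g(k)\in\partial F(u(k)+\sigma(k)e),
\]
with scalars $\sigma(k)=O(\gamma(k))$. For large $M$, give two agents the constraint set $Z\times\mathbb R$ and the objectives
\[
f_1(u,\xi)=F(u+\xi e)+M\xi,\quad f_2(u,\xi)=F(u-\xi e)-M\xi .
\]
Then there are symmetric stochastic matrices $A(k)$ with entries in $[1/4,3/4]$, and a sequence $\xi(k)\to0$, such that $x_1(k)=(u(k),\xi(k))$ and $x_2(k)=(u(k),-\xi(k))$ form a trajectory. The $u$-component of every optimal point minimizes $F$ on $Z$.
\end{Lm}
\textit{Proof:} Let $|\sigma(k)|\le C\gamma(k)$ with $C>0$. Put $\xi(0)=2C\gamma(0)$ and
\[
\xi(k+1)=\sigma(k)-\alpha(k)(e^Tg(k)+M).
\]
For large $M$ we have $|\xi(k)|\ge2C\gamma(k)$ for all $k$. Let both diagonal entries of $A(k)$ be $(1+\sigma(k)/\xi(k))/2$. The two local averages are then $(u(k),\pm\sigma(k))$, and $(g(k),\pm(e^Tg(k)+M))$ are subgradients of $f_1$ and $f_2$ at these points. Finally, $(f_1+f_2)/2\ge F(u)$, with equality at $\xi=0$. $\square$

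A trajectory remains a trajectory when the constraint sets are replaced by smaller closed convex sets that contain it. We use this below to make the constraints bounded.

\begin{T}\label{Thm:unc}
Let Assumption~\ref{step} hold. Suppose that the steps are jointly positive and that the runs of positive steps have bounded length. Then some unconstrained polyhedral problem in $\mathbb R^2$, with two agents and balanced time-varying weights, has a trajectory converging to a non-optimal point.
\end{T}
\textit{Proof:} Let $u(0)=0$ and
\[
u(k+1)=\begin{cases}u(k)-\alpha(k),&\alpha(k)>0,\\ \max\{0,u(k)-\alpha(k)\},&\alpha(k)<0.\end{cases}
\]
Since the positive runs are bounded, $u(k)\ge-C\gamma(k)$ for some $C\ge1$. If $s\le k$ is the last index with $u(s)=0$, then $u(k)=\tau(s)-\tau(k)\le C_\tau\gamma(k)$ by (\ref{m:depth}). Also $u(k+1)=u(k)-\alpha(k)g(k)$ with $1\le g(k)\le C/\delta$. Thus $g(k)\in\partial F(0)$ for
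\[
F(u)=\max\{-u-2,\ u,\ Cu/\delta\}.
\]
Apply Lemma~\ref{lm:sim} with $Z=\mathbb R$, $e=1$ and $\sigma(k)=-u(k)$. Both estimates tend to $(0,0)$, while the only optimal point is $(-1,0)$. $\square$

\subsection{Constrained Case}
\label{sec:con}
The preceding example exploits retreats as small as one step. To prove necessity we need a single problem that exploits retreats of all sizes. The projection makes this possible, because a long retreat along a boundary is not undone when the clock advances again.

\textit{Proof of necessity in Theorem~\ref{Thm:main}:} First consider one agent minimizing $f(x)=x$ on $[0,1]$. If $x(k)\to0$, the upper constraint is eventually inactive, so $\tau(k)-\tau(l)\le x(l)$ for all large $k$ and $l\ge k$. This gives the second part of (C1), which implies that $\tau$ has a limit in $\mathbb R\cup\{+\infty\}$. If the limit is finite, then $x(k)=-\tau(k)$ is a trajectory for the same $f$ on a long interval, and it stays away from the minimizer. So (C1) is necessary.

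Now suppose that (C1) holds and (C2) fails. Then there are $\lambda\ge1$ and $t_0>0$ such that every $t\ge t_0$ admits a retreat $(k,l)$, of depth $D$, with
\begin{equation}\label{m:cover}
|\tau(k)-t|<\lambda D,\qquad\tau(k)=\max_{s\le l}\tau(s).
\end{equation}
The second property is obtained by moving $k$ to a maximizer, which preserves the first.

\emph{Step 1: the problem.} Put $\epsilon=1/(140\lambda)$, $c=(1+6\epsilon,7\epsilon,\epsilon)^T$ and $a=(1,-1,1)^T$, so that $a^Tc=1$ and $a^T(c+a)=4$. Let
\[
F(u)=c^Tu+\max\{0,a^Tu\},\quad Z=\{u\in\mathbb R^3:u_1,u_2\ge0\}.
\]
We follow the three quantities
\[
E=u_2+u_3,\qquad H=\min\{H_1,H_2\},\qquad J=5E-H,
\]
where $H_1=7u_3-u_2$ and $H_2=H_1-2a^Tu=5u_3+u_2-2u_1$. On $Z$ we have $J\ge2(u_1+u_2)$ and $7u_3\ge H$.

\emph{Step 2: the trajectory.} Start at $u(0)=(0,0,8\epsilon t_0)^T$, and let
\[
\tilde u(s)=u(s)-\alpha(s)(c+\mu a),\qquad u(s+1)=P_Z(\tilde u(s)),
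\]
where $\mu=\mu(s)\in[0,1]$ is chosen so that $H(\tilde u(s))=H(u(s))$. This is possible by continuity, since $\mu=0$ changes $(H_1,H_2)$ by $(0,2\alpha(s))$ and $\mu=1$ changes it by $(-8\alpha(s),0)$.

If $a^Tu(s)>4\gamma(s)$, we can and do take $\mu=1$. If $a^Tu(s)<-4\gamma(s)$, we can and do take $\mu=0$. In these cases put $\sigma(s)=0$, and otherwise put $\sigma(s)=-a^Tu(s)$. The sequence then has the form required by Lemma~\ref{lm:sim}, with $e=(0,0,1)^T$.

\emph{Step 3: invariants.} Write $E(s)$ for $E(u(s))$, and similarly for $H$ and $J$. Let $\pi(s)\ge0$ be the amount by which the projection raises the second coordinate. The function $H$ is nonincreasing in $u_1$ and $1$-Lipschitz in $u_2$. Hence
\begin{equation}\label{m:EH}
\begin{split}
E(s+1)&=E(s)-8\epsilon\alpha(s)+\pi(s),\\
H(s+1)&\le H(s)+\pi(s).
\end{split}
\end{equation}
So $E+8\epsilon\tau$ and $J+40\epsilon\tau$ are nondecreasing. The quantity $u_1+u_2+(1+13\epsilon)\tau$ is nondecreasing too. Therefore
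\begin{equation}\label{m:J}
J(l)\ge2D\quad\text{for every retreat }(k,l)\text{ of depth }D .
\end{equation}
We also claim that if $H(s+1)<0$, then
\begin{equation}\label{m:alt}
H(s+1)=H(s)+\pi(s)\quad\text{or}\quad H(s+1)=7E(s+1).
\end{equation}
Write $u=u(s+1)$. Suppose first that $a^Tu\ge0$. Then $u_1>0$, because $u_1=0$ would give $u_3\ge u_2\ge0$ and $H\ge0$. So the projection changed only the second coordinate, $H=H_2$ before and after it, and the first alternative holds. Suppose next that $a^Tu<0$. If $\pi(s)=0$, then $H=H_1$ before and after the projection, and the first alternative holds. If $\pi(s)>0$, then $u_2=0$ and the second holds.

\emph{Step 4: $H$ is bounded below.} We have $H(0)>0$. Consider any $k_0$ with $H(k_0)\ge0>H(k_0+1)$, and put
\[
t=\tau(k_0)+E(k_0)/(8\epsilon).
\]
By Step 3, $t\ge t_0$. Take a retreat $(k,l)$ as in (\ref{m:cover}).

If $l\le k_0$, then (\ref{m:J}) and $J(k_0)\le5E(k_0)$ give
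\[
2D\le J(l)\le40\epsilon(t-\tau(l))\le80\epsilon\lambda D<D,
\]
which is impossible. So $l>k_0$. For $k_0\le s\le l$ we have
\begin{equation}\label{m:Elow}
E(s)\ge8\epsilon(t-\tau(s))\ge-8\epsilon\lambda D .
\end{equation}

Suppose that $H<0$ throughout $(k_0,l]$. By (\ref{m:alt}), $H(k_0+1)=7E(k_0+1)$. Let $s_0$ be the last index in $(k_0,l]$ at which $H=7E$. By (\ref{m:EH}) and (\ref{m:alt}), $H-E-8\epsilon\tau$ is constant on $[s_0,l]$. Hence
\[
H(l)-E(l)=6E(s_0)+8\epsilon(\tau(l)-\tau(s_0))\ge-56\epsilon\lambda D .
\]
It follows that $J(l)\le4H(l)+280\epsilon\lambda D<2D$, contrary to (\ref{m:J}).

So $H$ becomes nonnegative again by time $l$. Until it does, (\ref{m:alt}) and (\ref{m:Elow}) give $H\ge-56\epsilon\lambda D\ge-D$. By (C1), all depths are at most some $\bar D$. We conclude that $7u_3(s)\ge H(s)\ge-\bar D$ for all $s$.

\emph{Step 5: conclusion.} Add the constraint $u_3\ge-\bar D-1$ to $Z$. The sequence is unchanged, and it stays at distance at least $1$ from the unique minimizer $(0,0,-\bar D-1)$ of $F$. Lemma~\ref{lm:sim} gives a two-agent polyhedral problem and a trajectory that does not converge optimally. Its optimal points satisfy $|\xi|\le\bar D+1$, so Assumption~\ref{prob} holds. By Lemma~\ref{lm:level} the trajectory is bounded, and we may intersect the constraint set with a large box. $\square$

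\begin{Co}\label{cor}
Let the steps satisfy Assumption~\ref{step} and be jointly positive. Then every trajectory of every polyhedral problem over every network converges optimally if and only if there are arbitrarily long runs of positive steps.
\end{Co}
\textit{Proof:} Necessity follows from Theorem~\ref{Thm:unc}. For sufficiency we verify (C2). Given $\epsilon$, take an integer $M\ge2C_\tau/(\theta\epsilon)$. Choose a large $k_0$ such that all steps within $(M+1)N$ of $k_0$ are positive, and put $t=\tau(k_0)$.

If $|k-k_0|\le MN$, the $N$ steps from $k$ on are positive, so by (\ref{m:joint}) no retreat starts at $k$. Otherwise, split the steps between $k$ and $k_0$ into at least $M$ blocks of length $N$ and a shorter remainder next to $k_0$. For large $k$ this gives $|\tau(k)-t|\ge M\theta\gamma(k)/2\ge C_\tau\gamma(k)/\epsilon$. The same bound holds for the finitely many other $k$ when $t$ is large. By (\ref{m:depth}), $t$ is $\epsilon$-clear. $\square$

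\begin{R}
Let $\gamma(k)=1/(k+1)$.
a) Take $\alpha(k)=-10^{-6}\gamma(k)$ when $10^6$ divides $k$, and $\alpha(k)=\gamma(k)$ otherwise. These steps fail, although they are square summable.
b) Take $\alpha(k)=\pm\gamma(k)$ with $51$ positive and $49$ negative signs in turn, and then make the $p$ steps following each time $2^p$ positive. These steps succeed on all polyhedral problems.
c) Take $\alpha(k)=\pm\gamma(k)$ with $2p$ positive and then $p$ negative signs, for $p=1,2,\dots$. The $p$th retreat and the $p$th net advance are both of order $1/p$, so (C1) holds and (C2) fails. Without joint positivity, long runs are thus not enough.
\end{R}

\subsection{Single-Agent Case}
The two-agent examples use weights adapted to the steps and particular subgradients at kinks. For jointly positive steps neither is needed. The next construction stores the recent signs in the estimate and plays the classical doubling strategy of gambling: one slope is multiplied after each positive step, so that the next negative step recovers all the ground lost.

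\begin{T}\label{Thm:one}
Let the steps satisfy Assumption~\ref{step} and be jointly positive. Suppose that any $L$ consecutive steps include a negative one. Then there are a polyhedral function, a polytope in $\mathbb R^{L+3}$ and an initial point such that the single-agent algorithm converges to a non-optimal point for every choice of subgradients.
\end{T}
\textit{Proof:} Choose $R\ge1$ with $\gamma(s)\le R\gamma(k)$ for $|s-k|\le L$. Put $\kappa=\delta/(4LR)$ and $Q=1+2R/\delta$.

\emph{Step 1: a coordinate of size $\gamma(k)$.} For $0<\beta\le\kappa/2$, let $K$ be the cone of all $\omega=(t,p,u)\in\mathbb R^{2+L}$ with $0\le p\le t$ and $|u_j|\le\beta t$ for all $j$. For $\sigma\in\{\pm1\}^L$, with the conventions $\sigma_0=1$ and $u_{L+1}=0$, define
\begin{align*}
\ell_\sigma(u)&=u_1+\sum_{j=1}^L4^{-j}\sigma_j(2u_j+u_{j+1}),\\
F_0(\omega)&=\kappa t+p+\max_\sigma\ell_\sigma(u).
\end{align*}
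Run the algorithm for $F_0$ on $K$ from $t=\gamma(0)$, $p=0$, $u_j=\beta\gamma(0)$.

Projection onto $K$ does not decrease the inner product with any element of $K$. The element $(1,0,0)$ gives $t(k+1)\ge t(k)-\kappa\alpha(k)$. The element $(1,1,0)$ gives $2t(k+1)\ge|\alpha(k)|$ at a negative step. Counting from the last negative step, or from time $0$, we obtain
\begin{equation}\label{m:tlow}
t(k)\ge\delta\gamma(k)/(4R).
\end{equation}

On $K$ we have $F_0\ge\kappa t/2\ge\kappa\|\omega\|/4$. By homogeneity, $g^T\omega=F_0(\omega)$ for $g\in\partial F_0(\omega)$. So, for either sign of the step,
\[
\|\omega(k+1)\|^2\le\|\omega(k)\|^2-2\alpha(k)F_0(\omega(k))+O(\gamma(k)^2).
\]
Over $N$ steps $F_0$ changes by $O(\gamma(k))$, so (\ref{m:joint}) yields
\[
\|\omega(k+N)\|^2\le\|\omega(k)\|^2-\tfrac12\theta\kappa\gamma(k)\|\omega(k)\|+O(\gamma(k)^2).
\]
By Lemma~\ref{lm:drift}, $\|\omega(k)\|=O(\gamma(k))$ uniformly in $\beta$. Fix $\beta$ so small that $\beta(t(k)+t(k+1))\le4^{-L}\delta\gamma(k)$ for all $k$.

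\emph{Step 2: storing the signs.} Suppose that $u(k)=\beta t(k)\sigma$ for a sign vector $\sigma=\sigma(k)$, as is true for $k=0$. Then $\ell_\sigma$ exceeds every other $\ell_{\sigma'}$ at $u(k)$ by at least $4^{-L}\beta t(k)$. The coefficient of $u_j$ in $\ell_\sigma$ is $4^{1-j}(\sigma_{j-1}+\sigma_j/2)$. It has sign $\sigma_{j-1}$ and modulus at least $4^{-L}$. The projection clips each $u_j$ to $[-\beta t(k+1),\beta t(k+1)]$. By the choice of $\beta$, we get $u(k+1)=\beta t(k+1)\sigma(k+1)$ with
\[
\sigma_j(k+1)=-\operatorname{sgn}(\alpha(k))\,\sigma_{j-1}(k).
\]
Let $\chi(\sigma)$ be the largest $i\in\{0,\dots,L\}$ such that $\sigma_j=(-1)^j$ for all $j\le i$. Then $\chi(\sigma(k))$ is the number of consecutive positive steps immediately before time $k$.

\emph{Step 3: doubling.} Let $\zeta(0)=0$ and $\zeta(k+1)=\zeta(k)-\alpha(k)h(k)$. Here $h(k)$ is $Q^{\chi(\sigma(k))}$ if $\zeta(k)<0$, is $Q^L$ if $\zeta(k)>0$, and is any number between these if $\zeta(k)=0$. We claim that $\zeta(k)=O(\gamma(k))$, uniformly in these choices.

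Let $T$ be a large multiple of $N$. If $k$ is large and $|\zeta(k)|\ge3TQ^L\gamma(k)$, then $\zeta$ keeps its sign for $T$ steps. If it is positive, it falls by at least $\theta\gamma(k)$ by (\ref{m:joint}).

Suppose that it is negative. Call a \emph{round} a negative step, at time $s$ say, together with the $i\ge0$ positive steps since the previous negative one. A round raises $\zeta$ by at least
\[
\gamma(s)\Big(\delta Q^i-R\,\frac{Q^i-1}{Q-1}\Big)\ge\frac{\delta\gamma(s)}2\ge\frac{\delta\gamma(k)}4 .
\]
The $T$ steps contain at least $T/L-2$ complete rounds. The other steps, at most $2L$ in number, lower $\zeta$ by at most $4LQ^L\gamma(k)$. For large $T$, the net rise is at least $\gamma(k)$. Lemma~\ref{lm:drift}, applied to $|\zeta|$, proves the claim.

\emph{Step 4: the problem.} On $K\times\mathbb R$ consider
\[
F(\omega,z)=\kappa t+p+\max_\sigma\big(\ell_\sigma(u)+\epsilon\max\{Q^{\chi(\sigma)}z,Q^Lz\}\big).
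\]
At $(\omega(k),\epsilon\zeta(k))$, the terms containing $z$ are $O(\epsilon^2\gamma(k))$. By (\ref{m:tlow}) and Step 2, for small $\epsilon>0$ the outer maximum is attained only at $\sigma(k)$, for every $k$. By induction, every trajectory from $(\omega(0),0)$ has the form $(\omega(k),\epsilon\zeta(k))$, and so tends to the origin. Intersect $K\times\mathbb R$ with a box $[-b,b]^{L+3}$ containing all these trajectories. The origin is not optimal, since $F(0,-b)=-\epsilon b<0=F(0,0)$. $\square$

\begin{R}
Give all agents this objective, constraint set and initial point, and the same rule for selecting subgradients. They then follow the single-agent trajectory. So the criterion in Corollary~\ref{cor} is exact for each individual network, including every fixed strongly connected graph.
\end{R}

\subsection{Non-polyhedral Case}
A long positive run releases the estimates from a trap, and a polyhedral problem has only finitely many levels at which they can be caught. A general convex problem can have infinitely many.

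\begin{T}\label{Thm:gen}
There are jointly positive steps satisfying Assumption~\ref{step}, (C1) and (C2), for which some convex two-agent problem on a box in $\mathbb R^3$ has a trajectory converging to a non-optimal point.
\end{T}
\textit{Proof:} For $p\ge1$ put $s_p=4^{-p}$ and $z_p=c\,16^{-p}$. For small $c\in(0,1)$, there are nondecreasing functions $w_0,w_1$ on $\mathbb R$ with $(1/20)$-Lipschitz derivatives, zero on $s\le0$ and constant on $s\ge s_1$, such that
\[
w_{p\bmod2}(s)=z_p\qquad\text{for }s_{p+1}/2\le s\le s_p .
\]
Indeed, each gap between two such intervals has length of order $4^{-p}$, and the rise across it is of order $c\,16^{-p}$. Let $\phi(s)=s^2/2$ on $[-1,1]$, extended by its tangent lines. The function
\[
F(z,s)=\phi(s)+z+\sum_{i=0}^1\max\{0,z-w_i(s)\}
\]
is Lipschitz, and it is convex as the maximum of four convex functions. For $0<s\le1$, the $s$-component of each subgradient lies in $[0.9s,s]$. Starting at $(z_1,s_1)$, we define the steps and the sequence together, alternating two phases for $p=1,2,\dots$.

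\emph{Holding.} While the current point is $(z_p,s)$ with $s>s_{p+1}$, take the two steps $s^3$ and $-2s^3/3$. Evaluate the subgradients at $(z_p,s)$ and $(z_p,s')$, where $s'<s$ is the second coordinate after the first step. At these points $w_{p\bmod2}=z_p$. The available $z$-slopes include $[1,2]$ where the other function $w$ is at least $z_p$, and $[2,3]$ where it is at most $z_p$.

If $w(s')\ge z_p$, then $w(s)\ge z_p$, and we use the slopes $1$ and $3/2$. Otherwise we use $2$ and $3$. In both cases $z$ returns to $z_p$, and $s$ is multiplied by a factor in $[1-s^3,1-s^3/5]$. So the phase ends, at some $\bar s\in[\frac{63}{64}s_{p+1},s_{p+1}]$.

\emph{Falling.} Take $n_p=\lceil(z_p-z_{p+1})/(2\bar s^3)\rceil$ equal positive steps of total length $(z_p-z_{p+1})/2$, using subgradients of $z$-slope $2$ at the current points. These are available because $s$ remains in $[s_{p+1}/2,s_{p+1}]$, where the two functions equal $z_p$ and $z_{p+1}$. The phase ends with $z=z_{p+1}$.

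The sequence tends to $(0,0)$, and $n_p\to\infty$. Moreover, $|\alpha(k)|$ is comparable to $s(k)^3$, and $s(k+1)/s(k)\to1$. Since $s(k+1)\ge(1-|\alpha(k)|)s(k)$ and $s(k)\to0$, the magnitudes are non-summable. So Assumption~\ref{step} holds with $\gamma(k)$ a multiple of $s(k)^3$. Each negative step follows a positive one of $3/2$ times its size, so the steps are jointly positive. As $n_p\to\infty$, the proof of Corollary~\ref{cor} gives (C2).

Apply Lemma~\ref{lm:sim} with $Z=[-1,1]^2$ and $e=(1,0)^T$, and restrict $\xi$ to a large interval. The limit is not optimal, because $F(-1,0)<F(0,0)$. $\square$

\section{Conclusions}
\label{sec:conclu}
For steps with slowly changing magnitudes, we determined exactly how far the positivity requirement of the distributed subgradient algorithm can be relaxed on polyhedral problems. Positivity on average is not enough, even for one agent. Among jointly positive steps, the deciding property is the presence of arbitrarily long positive runs. For general convex problems our conditions are necessary but not sufficient, and the exact condition for that class remains open.

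\end{document}
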